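# On Optimal Early Stopping and Width: When a Wider Model Is Never Worse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether stopping gradient flow at the best time removes model-wise double descent. We study two-layer networks with a random first layer, in the limit where width, sample size and input dimension grow proportionally. For the centered ReLU the answer is yes: the optimally stopped risk is nonincreasing in the width for every input covariance, linear target, noise level and sample size. For linear features there is a sharp transition. If the inputs have rank $p$ and a log-convex spectrum, widening a model of width $d$ trained on $n$ samples is harmless for all targets if and only if $\min(n,d)\le p$. Past this threshold a wider model can be strictly worse, but for every centered Lipschitz activation the excess risk grows by a factor of at most $3/2$. These results come from an exact identity that expresses the risk of a narrow model through a wider model run on a random clock.

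## 1 Introduction

A practitioner who enlarges a model and retunes its regularization expects the test error not to rise. Without regularization this expectation fails, because the error peaks near the interpolation threshold. The most widely used regularizer is early stopping, so it matters whether early stopping alone restores monotonicity.

**An open question on model size.** Shen, Gao and Ma [17] studied how the optimal stopping time and its risk depend on model size and sample size. They raised the question of whether optimal stopping mitigates double descent in the model size, and noted that it sometimes fails to do so in the experiments of [11]. For isotropic inputs, in a restricted parameter range, they placed the risk at an approximately optimal time between two decreasing bounds. Such bounds do not decide whether the risk itself decreases.

**Over-informative vs. under-informative widths.** In [17] a model is *under-informative* when it has fewer dimensions than the data have features, and *over-informative* otherwise. We show that this distinction decides the question for linear features with a log-convex spectrum. Widening an under-informative model never hurts. Widening an over-informative model hurts for some target, provided the samples also outnumber the features. A sufficiently nonlinear activation, such as the ReLU, makes every width behave as an under-informative one.

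**A narrow model as a wide model on a random clock.** In ridge regression, narrowing the model acts on the mean predictor as a larger penalty [7]. The wide model can copy that penalty, which explains why tuned ridge regression is monotone. A stopping time offers no such match. We show that narrowing instead acts as a *random* slowing of time. We then express the full risk of the narrow model, variance included, in terms of this clock.

### 1.1 Related work

For a tuned ridge penalty, monotonicity was proved in isotropic models by Nakkiran et al. [12], and in the sample size under proportional asymptotics by Patil and Du [13]. The closest result to ours is that of Simon et al. [19], extended to ensembles in [15]. They show that the asymptotic risk formula for random feature ridge regression is monotone in the width at the optimal penalty, for every spectrum and target. Our Theorem 3 shows that the same statement is false for early stopping. Comparisons of gradient methods with other spectral filters [1, 8, 20] hold up to constant factors, so they do not settle monotonicity.

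Limiting risk curves of gradient flow with random features were derived by Bodin and Macris [3], under concentration and equivalence hypotheses, and by other methods in [2, 4]. Bodin and Macris observed numerically that early stopping avoids the interpolation peak. Proposition 1 is a version of these formulas, and we prove it in the form we need. The proof uses the deterministic equivalent of [9], the kernel linearization of [5], and a leave-one-out argument in the spirit of [14]. The description of a nonlinearity as a linear part plus independent noise is standard [6, 10], and the function $\omega$ in Proposition 2 is an effective ridge in the sense of [7]. To our knowledge, Proposition 2 and Theorems 1–4 are new.

### 1.2 Notation

We write $\hat f(\lambda)=\int_0^\infty e^{-\lambda t}f(t)\,dt$, and $|\eta|$ for the total mass of a measure $\eta$. CM means completely monotone and CBF means complete Bernstein function. Appendix C lists the properties we use.

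## 2 Main results

Let $N\to\infty$. We observe $n_N$ independent samples
$$z_i\sim\mathcal N(0,\Sigma),\qquad y_i=\langle z_i,\theta^*\rangle+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\sigma^2),$$
with noise independent of the inputs. The input dimension is $O(N)$, $\|\Sigma\|=O(1)$, and $\operatorname{tr}\Sigma=N+O(1)$.

Let $\varphi\neq0$ be Lipschitz, with $\mathbb E\varphi(g)=0$ for $g\sim\mathcal N(0,1)$. Put
$$c_1=\mathbb E[g\varphi(g)],\qquad c_*^2=\mathbb E\varphi(g)^2-c_1^2 .$$
The first layer $W$ has $d_N$ rows and independent $\mathcal N(0,1)$ entries. The feature matrix $X$ has rows
$$x_i=\sqrt{N/d_N}\;\varphi\big(Wz_i/\sqrt N\big).$$
The prefactor makes the expected Gram matrix the same at all widths. The last layer follows the gradient flow
$$\dot\beta=X^\top(y-X\beta)/n_N,\qquad \beta(0)=0 .$$

We assume $n_N/N\to n$ and $d_N/N\to d$ in $(0,\infty)$. Let $s_j$ be the eigenvalues of $\Sigma$, and let $\theta_j$ be the coordinates of $\theta^*$ in its eigenbasis. We assume weak convergence to finite measures,
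$$c_*^2\delta_0+\frac1N\sum_j c_1^2s_j\,\delta_{c_1^2s_j}\to\eta,\qquad \sigma^2\delta_0+\sum_j s_j\theta_j^2\,\delta_{c_1^2s_j}\to\nu .$$
Thus $\eta$ describes the spectrum and $\nu$ describes the target and the noise.

For a fresh sample $(x_0,y_0)$, the expected risk $\mathbb E(y_0-x_0^\top\beta(t))^2$ converges to a limit $R_d(t)$, uniformly on bounded time intervals (Proposition 1). The optimally stopped risk with time budget $T\in(0,\infty]$ is
$$R_d^*(T)=\inf_{t\le T}R_d(t).$$
When we compare two widths, everything else is held fixed.

**Remark 1.** We minimize globally over time, whereas [17] stops at the first local minimum. For finite $T$, $R_d^*(T)$ is the limit of the finite-size optima. For $T=\infty$ it is the optimum of the limiting curve.

### 2.1 Nonlinear parametrization

**Theorem 1** (Monotonicity for nonlinear features). *Suppose $c_*^2\ge e^{-2}c_1^2$. Then for every covariance, target, noise level and $n$,*
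$$R_{d'}^*(T)\le R_d^*(T)\qquad\text{for all } d<d' \text{ and } T\in(0,\infty].$$

The centered ReLU $\varphi(u)=\max(u,0)-1/\sqrt{2\pi}$ has $c_*^2/c_1^2=1-2/\pi\approx0.363$, while $e^{-2}\approx0.135$. So **for ReLU features, optimal early stopping removes model-wise double descent completely.** Since the budget $T$ is arbitrary, a wider network also reaches every risk level no later than a narrower one.

### 2.2 Under-informative parametrization

Now take $\varphi(u)=u$, and suppose $\eta$ is supported in $[s_{\min},\infty)$ with $s_{\min}>0$. The measure $H(ds)=\eta(ds)/s$ counts eigenvalues. Its mass $p=|H|$ is the number of features in units of $N$.

We call the spectrum *log-convex* if $H$ is the sum of an optional atom at $s_{\min}$ and a measure $f(s)\,ds/s$ on $(s_{\min},\infty)$ with $f$ nonincreasing. This says that the logarithm of the $k$-th largest eigenvalue is convex in $k$. Isotropic spectra and truncated power-law and exponential spectra are examples.

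**Theorem 2** (Monotonicity in the under-informative setting). *Let $\varphi(u)=u$, let the spectrum be log-convex, and suppose $\min(n,d)\le p$. Then for every target and noise level,*
$$R_{d'}^*(T)\le R_d^*(T)\qquad\text{for all } d'>d \text{ and } T\in(0,\infty].$$

### 2.3 Over-informative parametrization

The threshold in Theorem 2 cannot be moved.

**Theorem 3** (Failure in the over-informative setting). *Let $\varphi(u)=u$, let $\eta$ be any spectrum bounded away from zero, and suppose $\min(n,d)>p$. For every $d'>d$ and $\sigma>0$, there are $b,s_0>0$ such that $\nu=\sigma^2\delta_0+b\delta_{s_0}$ gives*
$$R_d^*(\infty)<R_{d'}^*(\infty)=\frac{\sigma^2n}{n-p}.$$
*The strict inequality between the two optimal risks also holds for all large finite $N$.*

This target lies along one added input coordinate of variance $s_0$, which does not change $\eta$. The narrow model is best stopped at a finite time, while the wide model is best trained to convergence. Thus **in the over-informative setting, a wider model can be worse even under optimal early stopping.** The example persists for weakly nonlinear activations, so Theorem 1 needs some condition on $\varphi$.

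The loss is always limited.

**Theorem 4** (Universal bound). *For every activation, covariance, target, noise level and $n$ in our setting,*
$$R_{d'}^*(T)-\sigma^2\le\tfrac32\big(R_d^*(T)-\sigma^2\big)\qquad\text{for all } d<d' \text{ and } T\in(0,\infty].$$

## 3 Generalization across widths

We first describe the risk curve. Let $D(\kappa)=\int\eta(ds)/(s+\kappa)$. For $\lambda>0$, let $\kappa=\kappa_{n,d}(\lambda)$ be the unique positive solution of
$$\lambda=\kappa\Big(1-\frac{D(\kappa)}n\Big)\Big(1-\frac{D(\kappa)}d\Big),\qquad D(\kappa)<\min(n,d).\tag{1}$$
Write $\kappa_n$ for the solution with $1/d=0$. Define functions of time by
$$\hat P_{n,d}(\lambda)=\frac{D(\kappa)}{n-D(\kappa)},\qquad \hat h_d(\lambda)=\frac\kappa\lambda\int\frac{\nu(ds)}{s+\kappa}.\tag{2}$$
We abbreviate $P_d=P_{n,d}$. Equation (1) is symmetric in $n$ and $d$, so $\hat P_{d,n}=D(\kappa)/(d-D(\kappa))$ with the same $\kappa$.

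**Proposition 1** (Limiting risk).

*(a) $P_d(t)=\int e^{-\mu t}\rho_d(d\mu)$ for a measure $\rho_d$ on $[0,\infty)$ of mass $|\eta|/n$. The functions $\kappa_n$ and $\kappa_{n,d}$ are CBFs. The function $h_d$ is continuous, nonnegative and nonincreasing, with $h_d(0)=|\nu|$.*

*(b) Let $q_x(t)=e^{-xt}+\int_0^te^{-x(t-a)}P_d(a)\,da$ and $r(t)=y_0-x_0^\top\beta(t)$. There is a finite measure $\chi$ on $[0,\infty)$ such that $h_d=\int q_x\,\chi(dx)$ and, locally uniformly in $(u,v)$,*
$$\mathbb E\,r(u)r(v)\to C_d(u,v):=\int q_x(u)q_x(v)\,\chi(dx).$$
*In particular, $R_d(t)=C_d(t,t)$.*

For $0\le u\le v$, define
$$\Gamma_d(u,v)=h_d(v)+\int_0^v\operatorname{sgn}(u-a)\,P_d(a)\,h_d(v-a)\,da .$$
This function is nondecreasing in $u$ and linear in $\nu$. It determines the risk, and it transforms exactly under a change of width.

**Proposition 2** (Change of width).

*(a) $C_d(u,v-u)=\frac12[\Gamma_d(u,v)+\Gamma_d(v-u,v)]$. In particular, $R_d(t)=\Gamma_d(t,2t)$.*

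*(b) Let $d<d'$. Let $(\tau_\ell)_{\ell\ge0}$ increase at unit speed and make jumps of size larger than $a$, possibly infinite, at Poisson rate*
$$\Lambda(a)=(1-d/d')\,P_{d,n}(a).$$
*Its Laplace exponent is $\omega(\lambda)=\lambda(1+\hat\Lambda(\lambda))$. Put $L_t=\inf\{\ell:\tau_\ell>t\}\le t$. Then*
$$\Gamma_d(u,v)=\mathbb E\,\Gamma_{d'}(L_u,L_v).\tag{3}$$

The clock $L$ does not depend on the target or the noise. Taking $(u,v)=(t,2t)$ gives
$$R_d(t)=\mathbb E\,R_{d'}\big(L_{2t}/2\big)+2\,\mathbb E\int_{L_{2t}/2}^{L_t}P_{d'}(\ell)\,h_{d'}(L_{2t}-\ell)\,d\ell,\tag{4}$$
where the integral is signed. The first term is the risk of the wide model stopped at a random time no later than $t$. Theorems 1 and 2 follow by controlling the sign of the second term.

## 4 Conclusion and future work

Optimal early stopping makes ReLU random feature models monotone in their width. For linear features with a log-convex spectrum, it does so for all targets exactly when $\min(n,d)\le p$. In every case, widening costs at most a factor $3/2$ in excess risk.

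We do not claim that $3/2$ or $e^{-2}$ is the best constant, and we have not quantified the gap in Theorem 3. The positive results concern the proportional limit, with Gaussian inputs, a linear target and a frozen first layer. Exact versions at finite size, and versions in which the first layer is trained, are left open.

## A Deferred proofs

### A.1 Proof of Proposition 2

(a) Since $\dot q_x=-xq_x+P_d$,
$$\partial_u\big[q_x(u)q_x(v-u)\big]=P_d(u)q_x(v-u)-P_d(v-u)q_x(u).$$
Integrate in $u$, use $q_x(0)=1$, and integrate against $\chi$. This gives
$$C_d(u,v-u)=h_d(v)+\int_0^u\big[P_d(a)h_d(v-a)-P_d(v-a)h_d(a)\big]\,da.\tag{5}$$
The right side equals $\frac12[\Gamma_d(u,v)+\Gamma_d(v-u,v)]$.

(b) Put $\kappa=\kappa_{n,d}(\lambda)$ and $D=D(\kappa)$. Then
$$\omega(\lambda)=\lambda\,\frac{1-D/d'}{1-D/d}=\kappa\Big(1-\frac Dn\Big)\Big(1-\frac D{d'}\Big).$$
Hence $\kappa_{n,d}=\kappa_{n,d'}\circ\omega$. By (2), $\hat P_d(\lambda)=\hat P_{d'}(\omega)$ and $\lambda\hat h_d(\lambda)=\omega\hat h_{d'}(\omega)$. Lemma 5(a) turns these identities into
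$$P_d(a)\,da=\int_0^\infty P_{d'}(\ell)\,\mathbb P(\tau_\ell\in da)\,d\ell,\qquad h_d(t)=\mathbb E\,h_{d'}(L_t).\tag{6}$$
Given $\tau_\ell=a\le v$, the variable $L_v-\ell$ has the law of $L_{v-a}$. Therefore
$$\begin{aligned}\int_0^v\operatorname{sgn}(u-a)P_d(a)h_d(v-a)\,da&=\int_0^\infty P_{d'}(\ell)\,\mathbb E\big[\mathbf 1_{\tau_\ell\le v}\operatorname{sgn}(u-\tau_\ell)\,h_{d'}(L_v-\ell)\big]d\ell\\&=\mathbb E\int_0^{L_v}\operatorname{sgn}(L_u-\ell)\,P_{d'}(\ell)\,h_{d'}(L_v-\ell)\,d\ell .\end{aligned}$$
The second step holds because $\tau$ is strictly increasing while it is finite. Adding $h_d(v)=\mathbb Eh_{d'}(L_v)$ proves (3). ∎

For $\nu=\delta_0$ we have $h_d\equiv1$. So (5) gives the pure-noise correlation
$$C_d^0(u,v)=1+\int_{(0,\infty)}\frac{(1-e^{-\mu u})(1-e^{-\mu v})}{\mu}\,\rho_d(d\mu).\tag{7}$$

### A.2 Proof of Theorem 1 and Theorem 2

Both theorems reduce to one condition on the spectrum. For $m>0$, differentiating $\lambda=\kappa_m(1-D(\kappa_m)/m)$ shows that
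$$F_m(\lambda):=1-\frac{\lambda\kappa_m'(\lambda)}{\kappa_m(\lambda)}=-\frac1m\,\kappa_m\,D'(\kappa_m)\,\kappa_m'\ \ge0.\tag{8}$$
We say that $m$ is *under-informative* if $F_m$ is CM.

**Lemma 1.** *Under the hypothesis of Theorem 1, every $m>0$ is under-informative. For linear features with a log-convex spectrum, every $m\le p$ is under-informative.*

*Proof.* The function $-\kappa D'(\kappa)=\int\kappa(s+\kappa)^{-2}\eta(ds)$ is the Laplace transform of
$$\ell\mapsto\int(1-s\ell)e^{-s\ell}\,\eta(ds)\ \ge\ c_*^2-e^{-2}c_1^2 .$$
The bound uses $\min_{x\ge0}(1-x)e^{-x}=-e^{-2}$. Under the hypothesis of Theorem 1, $-\kappa D'(\kappa)$ is therefore CM. Since $\kappa_m$ is a CBF, (8) and Lemma 4 show that $F_m$ is CM.

For the second claim, put $\Psi(\kappa)=\kappa(1-D(\kappa)/m)$. In the upper half-plane,
$$\operatorname{Im}\Psi(\kappa)=\operatorname{Im}\kappa\cdot\Big(1-\frac{J(\kappa)}m\Big),\qquad J(\kappa)=\int|1+\kappa/s|^{-2}\,H(ds).$$
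We first show that
$$J(\kappa)<m\quad\Longrightarrow\quad J(c\kappa)<m\ \text{ for all }c\ge1.\tag{9}$$

Write $\kappa=re^{i\alpha}$, $w(x)=|1+xe^{i\alpha}|^{-2}$ and $x_0=\max(0,-2\cos\alpha)$. Then $w\ge1$ on $[0,x_0]$, and $w$ decreases from the value $1$ on $[x_0,\infty)$. If $r/s_{\min}\le x_0$, then $J(\kappa)\ge p\ge m$. So $J(\kappa)<m$ forces $r/s_{\min}>x_0$. On that whole range of $r$, we have $w(r/s_{\min})\le w(x)$ for all $x\le r/s_{\min}$.

By log-convexity, $H$ is a mixture of $\delta_{s_{\min}}$ and the measures $\mathbf 1_{(s_{\min},b)}\,ds/s$. The contribution of the atom to $J$ decreases in $r$ on this range. For the other components,
$$r\,\partial_r\int_{s_{\min}}^bw(r/s)\,\frac{ds}s=w(r/s_{\min})-w(r/b)\le0 .$$
This proves (9).

The function $\kappa_m$ maps the upper half-plane into itself, and $\Psi(\kappa_m(\lambda))=\lambda$ there by analytic continuation. So $J(\kappa_m(\lambda))<m$. By (9), $\Psi(c\kappa_m)$ also preserves the upper half-plane. It is positive on $(0,\infty)$, so it is a CBF. Its slope at infinity is $c$, so
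$$\frac{\Psi(c\kappa_m(\lambda))-\lambda}{c-1}$$
is a CBF for $c>1$. Letting $c\downarrow1$ shows that $\kappa_m\Psi'(\kappa_m)=\kappa_m/\kappa_m'$ is a CBF. By Lemma 4, so is $\lambda\kappa_m'/\kappa_m=1-F_m$. Hence $-F_m'$ is CM, and since $F_m\ge0$, $F_m$ is CM. ∎

**Lemma 2.** *If $m$ is under-informative and $M\ge m$, then $t\,P_{m,M}(t)$ is nondecreasing in $t$.*

*Proof.* By (1), $\kappa_{m,M}=\kappa_m\circ\psi$, where $\psi(\lambda)=\lambda(1+\hat P_{M,m}(\lambda))$ is a CBF. Write $\kappa=\kappa_{m,M}(\lambda)$ and $D=D(\kappa)$. Differentiating (2) and using (8) and (1) gives
$$\begin{aligned}-\lambda\hat P_{m,M}'(\lambda)&=\frac\lambda\kappa\cdot\frac{F_m(\psi)\,\psi'}{(1-D/m)^2}=F_m(\psi)\,\psi'\,\frac{1-D/M}{1-D/m}\\&=F_m(\psi)\,\psi'\,\Big[1+\Big(1-\frac mM\Big)\hat P_{m,M}\Big].\end{aligned}$$
Each of the three factors is CM. The left side is the Laplace transform of $\frac{d}{dt}[tP_{m,M}(t)]$, so this derivative is nonnegative. ∎

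Theorems 1 and 2 follow from Lemma 1 and the next lemma.

**Lemma 3.** *If $\min(n,d)$ is under-informative, then $R^*_{d'}(T)\le R^*_d(T)$ for all $d'>d$ and all $T$.*

*Proof.* It suffices to treat $T<\infty$. Fix $t\le T$. By (4) and $L_{2t}/2\le t$,
$$R_d(t)\ge R_{d'}^*(T)+2\Delta,$$
where
$$\Delta=\int_0^tP_{d'}(\ell)\,\mathbb E\big[(\mathbf 1_{A_\ell}-\mathbf 1_{B_\ell})\,h_{d'}(L_{2t}-\ell)\big]\,d\ell,$$
$$A_\ell=\{\tau_\ell\le t,\ \tau_{2\ell}>2t\},\qquad B_\ell=\{\tau_\ell>t,\ \tau_{2\ell}\le2t\}.$$

*Case $d\le n$.* Lemma 2 applied to $P_{d,n}$ gives $2\Lambda(2a)\ge\Lambda(a)$. Each of $\tau_\ell$ and $\tau_{2\ell}/2$ equals $\ell$ plus the sum of the points of a Poisson process. The expected numbers of points above $a$ are $\ell\Lambda(a)$ and $2\ell\Lambda(2a)$ respectively. Hence $\tau_{2\ell}/2$ is stochastically larger than $\tau_\ell$, and
$$\mathbb P(A_\ell)-\mathbb P(B_\ell)=\mathbb P(\tau_\ell\le t)-\mathbb P(\tau_{2\ell}\le2t)\ge0 .$$
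We have $L_{2t}\le2\ell$ on $A_\ell$ and $L_{2t}\ge2\ell$ on $B_\ell$. Since $h_{d'}$ is nonincreasing, the expectation in $\Delta$ is at least $h_{d'}(\ell)[\mathbb P(A_\ell)-\mathbb P(B_\ell)]$. So $\Delta\ge0$.

*Case $d>n$.* Now Lemma 2 shows that $\ell P_{d'}(\ell)$ is nondecreasing. Put $\varepsilon=1/d-1/d'$, so that $\Lambda(0)=|\eta|\varepsilon$. We will show that
$$\Delta\ge-K\varepsilon^2,\tag{10}$$
where $K$ depends only on $T$, $n$, $|\eta|$ and $|\nu|$.

The function $h_{d'}$ is a mixture of the indicators $\mathbf 1_{[0,r)}$, $r\in(0,\infty]$, with total weight $|\nu|$. For one indicator, the expectation in $\Delta$ is
$$g(\ell,r)=\mathbb P(A_\ell,\ \tau_{\ell+r}>2t)-\mathbb P(B_\ell,\ \tau_{\ell+r}>2t).$$
For $\ell\le t$, both $A_\ell$ and $B_\ell$ imply $\tau_{\ell+t}>2t$. So we may assume $r\le t$. For $\ell\ge r$ the second event is empty, and $g\ge0$.

Let $\ell<r$. Two or more jumps occur in $[0,2t]$ with probability $O(\varepsilon^2)$. With no jump, neither event occurs. With one jump:

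- The first event occurs exactly when the jump is located in $(\ell,2\ell]$ and its size exceeds $2t-2\ell$.
- The second occurs exactly when the jump is located in $(0,\ell]$ and its size lies in $(2t-\ell-r,\,2t-2\ell]$.

Thus
$$g(\ell,r)=\ell\,\big[2\Lambda(2t-2\ell)-\Lambda(2t-\ell-r)\big]+O(\varepsilon^2).$$
For every $b\in[0,r]$,
$$\int_b^r\big[2\Lambda(2t-2\ell)-\Lambda(2t-\ell-r)\big]\,d\ell=\int_{2t-r-b}^{2t-2b}\Lambda(a)\,da\ge0 .$$
The nonnegative nondecreasing function $\ell P_{d'}(\ell)$ is a mixture of the indicators $\mathbf 1_{\ell>b}$. So the main term contributes a nonnegative amount to $\Delta$. Since $P_{d'}\le|\eta|/n$, this proves (10).

The same argument applies to any two widths between $d$ and $d'$. Divide $[1/d',1/d]$ into $k$ equal intervals and apply (10) to each. This gives $R_d^*(T)\ge R_{d'}^*(T)-2K\varepsilon^2/k$. Let $k\to\infty$. ∎

### A.3 Proof of Theorem 3

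We choose a signal whose error, in the wide model, decays as slowly as the last of the noise is fitted. In the narrow model, the signal error then decays strictly faster than the last of the noise is fitted.

*Decay rates.* Since $D(0)=p<\min(n,d)$, the right side of (1) is analytic at $\kappa=0$, where it vanishes with positive derivative. So at both widths, $\kappa$ and $\hat P$ are analytic at $\lambda=0$, with $\kappa(0)=0$ and $\hat P(0)=p/(n-p)$. It follows that
$$\mu=\min\operatorname{supp}\rho_d,\qquad \mu'=\min\operatorname{supp}\rho_{d'}$$
are positive and finite. Also $\omega(0)=0$, so no process below makes infinite jumps.

Let $\Omega(z)=\log\mathbb Ee^{z\tau_1}$ for the process in Proposition 2. By (6),
$$\int_0^\infty e^{za}P_d(a)\,da=\int_0^\infty e^{\ell\,\Omega(z)}P_{d'}(\ell)\,d\ell .$$
The left side is finite for $z<\mu$, so monotone convergence gives $\Omega(\mu)\le\mu'$. Since $\Lambda\ne0$, $\Omega$ is strictly convex, and $\Omega(0)=0$. Hence $\Omega(\mu/2)<\mu'/2$. Fix
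$$z\in(\mu/2,\mu)\quad\text{with}\quad\Omega(z)<\mu'/2 .$$

*The signal.* Let $\tilde\tau$ and $\tilde L$ be the process and clock with exponent $\kappa_{n,d'}$. Expanding $\hat P_{d'}=\sum_{k\ge1}(D(\kappa_{n,d'})/n)^k$ and keeping the first term gives
$$P_{d'}(a)\,da\ \ge\ \frac1n\iint e^{-s\ell}\,\mathbb P(\tilde\tau_\ell\in da)\,\eta(ds)\,d\ell .$$
So $\tilde\tau$ has exponential moments of every order below $\mu'$. Hence $\kappa_{n,d'}$ extends analytically to $\operatorname{Re}\lambda>-\mu'$, with positive derivative on $(-\mu',\infty)$. Set
$$s_0=-\kappa_{n,d'}(-\mu'/2)>0 .$$
Until the end of this step, $h$ refers to $\nu=\delta_{s_0}$. We write $R^1$ for the corresponding risk.

Lemma 5(a,b) gives $h_{d'}(t)=\mathbb Ee^{-s_0\tilde L_t}\le e^{-\mu't/2}$. The transform
$$\hat h_{d'}=\frac{\kappa_{n,d'}}{\lambda\,(s_0+\kappa_{n,d'})}$$
is a Stieltjes function with a simple pole at $-\mu'/2$. Its representing measure therefore has an atom at $\mu'/2$, and $h_{d'}(t)\ge ce^{-\mu't/2}$ for some $c>0$. Here $\chi$ has mass one, so Cauchy–Schwarz gives
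$$R^1_{d'}(t)\ge h_{d'}(t)^2\ge c^2e^{-\mu't}.\tag{11}$$

For the narrow model, (6) and Lemma 5(b) give $h_d(t)\le\mathbb Ee^{-\Omega(z)L_t}\le e^{-zt}$. By Proposition 2(a),
$$R^1_d(t)\le h_d(2t)+\int_0^tP_d(a)h_d(2t-a)\,da\le e^{-2zt}\Big(1+\int_0^\infty e^{za}P_d(a)\,da\Big).\tag{12}$$
The integral is finite because $z<\mu$. The same bound at width $d'$, with $\mu'/2$ in place of $z$, shows that $R^1_{d'}(t)\to0$.

*The noise.* By (7), the pure-noise risk $R^0$ increases to $n/(n-p)$ at both widths. Fix $z'\in(\mu,2z)$. For some $c'>0$, (7) also gives
$$R^0_{d'}(t)\ge\frac n{n-p}-\frac{2p}{n-p}\,e^{-\mu't},\qquad R^0_d(t)\le\frac n{n-p}-c'e^{-z't}.$$
By linearity, $R=\sigma^2R^0+bR^1$. Choose $b$ with $bc^2>2\sigma^2p/(n-p)$. By (11), $R_{d'}(t)$ stays above $\sigma^2n/(n-p)$, and it converges to that value. By (12) and $z'<2z$, $R_d(t)$ is below that value for large $t$. This proves the displayed claim.

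*Finite size.* At finite $N$, the noise part of the risk is nondecreasing in $t$. Choose $T$ with $\sigma^2R^0_{d'}(T)>R_d^*(\infty)$. For large $N$, the wide model's risk is then bounded below by a constant exceeding $R_d^*(\infty)$. On $[0,T]$ this follows from uniform convergence, and on $[T,\infty)$ it follows from the noise part alone. The narrow model's optimal risk is at most $R_d^*(\infty)+o(1)$. ∎

The last argument also covers $\varphi(u)=u+\varepsilon(|u|-\sqrt{2/\pi})$ for small $\varepsilon$. This activation adds an atom of mass $O(\varepsilon^2)$ to $\eta$ at zero. As $\varepsilon\to0$ the transforms in (2) converge. So the monotone functions $P$ and $h$ converge, and the risk converges locally uniformly.

### A.4 Proof of Theorem 4

We first show that, at any width and for $u,v>0$,
$$C(u,v)-\sigma^2\ \ge\ \frac{4uv}{(u+v)^2}\Big[R\Big(\frac{u+v}2\Big)-\sigma^2\Big].\tag{13}$$
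Split $\nu$ into its noiseless part and $\sigma^2\delta_0$. By Proposition 1(b) for the first part and (7) for the second, $C(u,v)-\sigma^2$ is a nonnegative mixture of products $f(u)f(v)$. Here $f$ is either $q_x$ or $u\mapsto1-e^{-\mu u}$. In both cases $f(u)/u$ is a mixture of exponentials:
$$\frac{1-e^{-\mu u}}u=\int_0^\mu e^{-zu}dz,$$
$$\frac{q_x(u)}u=\int_x^\infty e^{-zu}dz+\int\!\!\int_0^1e^{-u(\alpha x+(1-\alpha)\mu)}\,d\alpha\,\rho(d\mu).$$
So $f(u)/u$ is log-convex. This gives $f(u)f(v)\ge\frac{4uv}{(u+v)^2}f(\frac{u+v}2)^2$, and (13) follows.

Fix $t>0$. Let $S=L_{2t}$, and let $M$ be the median from Lemma 5(c). Then
$$\begin{aligned}R_d(t)&=\mathbb E\,\Gamma_{d'}(L_t,S)\ \ge\ \mathbb E\,\Gamma_{d'}(M,S)\ =\ \mathbb E\,C_{d'}(M,S-M)\\&\ge\sigma^2+\mathbb E\Big[\frac{4M(S-M)}{S^2}\big(R_{d'}(S/2)-\sigma^2\big)\Big]\\&\ge\sigma^2+\tfrac23\,\mathbb E\big[R_{d'}(S/2)-\sigma^2\big].\end{aligned}$$
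The first step is (3). The second uses $M\le L_t$. The third uses Proposition 2(a) and the symmetry of $M$ given $S$. The last two steps are (13) and Lemma 5(c). Since $S/2\le t$, the theorem follows. ∎

## B Asymptotic regime

This section proves Proposition 1. Add the test sample to the data as row $0$. In this section $Z$, $X$ and $y$ have $n_N+1$ rows. Put $K=XX^\top/n_N$ and $G=(\lambda+K)^{-1}$.

**Step 1: linearizing the mean kernel.** Let
$$\bar K=\mathbb E[K\mid Z],\qquad K_{\rm lin}=\big(c_1^2ZZ^\top+c_*^2NI\big)/n_N .$$
Put $a_i=\|z_i\|/\sqrt N$, and let $\varrho_{ij}$ be the cosine between $z_i$ and $z_j$. Let $b_l(a)$ be the normalized Hermite coefficients of $\varphi(a\,\cdot)$. Then
$$\frac{n_N}N\bar K_{ij}=\sum_{l\ge0}b_l(a_i)b_l(a_j)\varrho_{ij}^l,\qquad \sum_l\big(b_l(a)-b_l(1)\big)^2=O\big((a-1)^2\big),$$
with $b_0(1)=0$ and $b_1(1)=c_1$.

Let $\delta=N^{-2/5}$. With probability tending to one, $\|Z\|=O(\sqrt N)$, and all $|a_i-1|$ and $|\varrho_{ij}|$ with $i\ne j$ are at most $\delta$. This event is invariant under sign changes of the $z_i$. On it:

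- The term $l=1$ equals $c_1^2ZZ^\top/N$ up to $O(\delta)$ in operator norm.
- The other terms sum to $c_*^2+O(\delta)$ on the diagonal.
- Off the diagonal, the odd terms $l\ge3$ sum to $O(\delta^3)$, so they have operator norm $O(N\delta^3)=o(1)$.
- Off the diagonal, the even terms sum to $O(\delta^2)$.

Hence $\bar K=K_{\rm lin}+E_1+E_2$. Here $\|E_1\|=o(1)$, the columns of $E_2$ have norm $o(1)$ uniformly, and $E_2$ is invariant under sign changes.

Fix $w>0$. Since $\|E_2\|_F^2=o(N)$, the normalized traces of $(w+\bar K)^{-1}$ and $(w+K_{\rm lin})^{-1}$ differ by $o(1)$.

Their quadratic forms in $y$ differ by at most $w^{-1}\|y\|\,\|(E_1+E_2)v\|$, where $v=(w+K_{\rm lin})^{-1}y$. Changing the sign of $(z_i,y_i)$ changes the sign of $v_i$ only. Averaging $\|E_2v\|^2$ over such changes gives $\sum_i\|E_2e_i\|^2v_i^2=o(\|y\|^2)$. So the two quadratic forms differ by $o(N)$ in $L^1$.

**Step 2: resolvent limits.** The multiple of the identity in $K_{\rm lin}$ shifts $w$ by $c_*^2/n+o(1)$, which accounts for the term $c_*^2\delta_0$ in $\eta$. So Lemma 6(a) gives
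$$\frac1{n_N}\operatorname{tr}(w+K_{\rm lin})^{-1}\to\frac1{\kappa_n(w)} .$$
Thus $1/\kappa_n$ is a Stieltjes function and $\kappa_n$ is a CBF.

In the eigenbasis of $\Sigma$, write $y=\sum_j\sqrt{s_j}\,\theta_jg_j+\sigma g_0$ with independent standard Gaussian vectors $g_j$. Cross terms in $\mathbb E\,y^\top(w+K_{\rm lin})^{-1}y$ vanish by symmetry. By the Sherman–Morrison formula,
$$\frac1{n_N}\,g_j^\top(w+K_{\rm lin})^{-1}g_j=\frac{\alpha_j}{1+c_1^2s_j\alpha_j}.$$
Here $\alpha_j$ is the same form with $g_j$ removed from $K_{\rm lin}$, and the noise vector is assigned eigenvalue zero. Removing one vector changes the trace by at most $1/w$, and $\alpha_j$ has conditional variance $O(1/N)$. So $\alpha_j\to1/\kappa_n(w)$ in $L^2$, uniformly in $j$. Therefore
$$\frac1{n_N}\,\mathbb E\,y^\top(w+K_{\rm lin})^{-1}y\to\int\frac{\nu(ds)}{s+\kappa_n(w)} .$$

Now apply Lemma 6(b) conditionally on $Z$. Its equation for $w_N$ converges to $\lambda/w=1-D(\kappa_n(w))/d$. The left side is strictly decreasing in $w$ and the right side is increasing, so $w_N$ converges in probability to the root $w$. Then $\kappa=\kappa_n(w)$ solves (1), and $w=\kappa(1-D(\kappa)/n)$. Using Step 1 and the exchangeability of the samples,
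$$\mathbb E\,G_{00}\to\frac{w}{\lambda\kappa}=\frac1{\lambda(1+\hat P_d)},\qquad \frac1{n_N}\mathbb E\,y^\top Gy\to\frac{\hat h_d}{1+\hat P_d}.\tag{14}$$

As a function of $X$, $G_{00}$ is $O(N^{-1/2})$-Lipschitz in Frobenius norm. Also
$$\|dX\|_F=O(N^{-1/2})\big(\|Z\|\,\|dW\|_F+\|W\|\,\|dZ\|_F\big).$$
The Gaussian Poincaré inequality therefore gives $\operatorname{Var}G_{00}=O(1/N)$.

**Step 3: part (a).** The first limit in (14) is a Stieltjes function. By Lemma 4, so is $1+\hat P_d$. Since $\lambda\hat P_d(\lambda)\to|\eta|/n$ as $\lambda\to\infty$, $P_d$ has the stated form. The same holds with $n$ and $d$ exchanged.

Consequently $\kappa_{n,d}(\lambda)=\kappa_n\big(\lambda(1+\hat P_{d,n}(\lambda))\big)$ is a CBF. By (1), $\kappa_{n,d}-\lambda$ is bounded, so Lemma 5 provides a clock $\tilde L$ with this exponent. By (2),
$$h_d(t)=\int\mathbb Ee^{-s\tilde L_t}\,\nu(ds),$$
which has the stated properties.

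**Step 4: part (b).** Let $\hat\Sigma=\sum_{i\ge1}x_ix_i^\top/n_N$, and put
$$P^N(t)=x_0^\top e^{-t\hat\Sigma}x_0/n_N,\qquad \xi(t)=(e^{-tK}y)_0 .$$
The Laplace transform of $\beta$ is the ridge estimator divided by $\lambda$. The Schur complement formula gives
$$\lambda\hat r=\frac{(Gy)_0}{G_{00}},\qquad \frac1{G_{00}}=\lambda\big(1+\hat P^N\big).$$
In the time domain, with $*$ denoting convolution,
$$r=\xi+P^N*\xi,\qquad \xi=r-k*r,\qquad k(t)=(Ke^{-tK})_{00}.\tag{15}$$
Both $P^N$ and $k$ take values in $[0,K_{00}]$, and $K_{00}$ has bounded moments of all orders.

Given $W$, the vector $x_0$ is an $O(\|W\|/\sqrt N)$-Lipschitz function of a standard Gaussian vector. Since $\varphi$ is centered, the $j$-th entry of its mean is $O(|\,\|\Sigma^{1/2}W_j\|/\sqrt N-1|)$, where $W_j$ is row $j$ of $W$. So the norm of that mean has bounded moments. Moreover,
$$\|\beta(t)-\beta(t')\|^2\le|t-t'|\,\|y\|^2/n_N .$$
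Hence $r$ has bounded moments on bounded time intervals and is equicontinuous in $L^2$. By (15), $\xi$ has bounded moments as well.

Step 2 shows that $\hat P^N(\lambda)\to\hat P_d(\lambda)$ in probability for each $\lambda>0$. These functions of time are monotone, so the continuity theorem for Laplace transforms gives $P^N(t)\to P_d(t)$ in probability for $t>0$. The moment bounds upgrade this to convergence in $L^4$. Thus
$$r-(\xi+P_d*\xi)\to0\quad\text{in }L^2 .$$

By exchangeability,
$$\mathbb E\,\xi(u)\xi(v)=\frac{\mathbb E\,y^\top e^{-(u+v)K}y}{n_N+1}=\int e^{-(u+v)x}\chi_N(dx)$$
for a deterministic measure $\chi_N$ whose mass tends to $|\nu|$. By (14), its Stieltjes transform tends to $\hat h_d/(1+\hat P_d)$, which is asymptotic to $|\nu|/\lambda$ at infinity. So $\chi_N$ converges weakly to a measure $\chi$ with that transform.

This gives $\mathbb E\,r(u)r(v)\to\int q_x(u)q_x(v)\,\chi(dx)$, locally uniformly by equicontinuity. Finally, $\hat q_x=(1+\hat P_d)/(\lambda+x)$, so $\int q_x\,\chi(dx)=h_d$. ∎

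## C Technical lemmas

A function on $(0,\infty)$ is CM if it is the Laplace transform of a nonnegative measure. It is a Stieltjes function if it has the form $c+\int\rho(d\mu)/(\lambda+\mu)$, with $c\ge0$ and $\rho$ a nonnegative measure on $[0,\infty)$. A function $f$ is a CBF if $f(\lambda)/\lambda$ is a Stieltjes function.

**Lemma 4** ([16, Chapters 1–3, 6, 7]).

*(a) Products of CM functions are CM. If $F$ is CM and $f\ne0$ is a CBF, then $F\circ f$ and $f'$ are CM.*

*(b) A nonnegative $f$ is a CBF if and only if it extends analytically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}f\ge0$ in the upper half-plane.*

*(c) CBFs are closed under composition and pointwise limits. For $f\neq0$, the following are equivalent: $f$ is a CBF; $\lambda/f$ is a CBF; $1/f$ is a Stieltjes function.*

**Lemma 5** (Clocks). *Let $\psi(\lambda)=\lambda(1+\hat\Lambda(\lambda))$ with $\Lambda$ bounded and CM. Let $\tau$ have unit drift and jump tail $\Lambda$, so that $\mathbb Ee^{-\lambda\tau_\ell}=e^{-\ell\psi(\lambda)}$. Let $L_t=\inf\{\ell:\tau_\ell>t\}$.*

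*(a) For bounded continuous $f$, the function $t\mapsto\mathbb Ef(L_t)$ has Laplace transform $(\psi/\lambda)\hat f(\psi)$. The measure $\int f(\ell)\,\mathbb P(\tau_\ell\in\cdot)\,d\ell$ has Laplace transform $\hat f(\psi)$.*

*(b) If $z>0$ and $\Omega(z)=\log\mathbb Ee^{z\tau_1}<\infty$, then $\mathbb Ee^{-\Omega(z)L_t}\le e^{-zt}$.*

*(c) Let $t>0$ and $S=L_{2t}$. Let $M$ be the median of the measure $d\tau$ on $[0,S)$. Then $M\le L_t$. Given $S$, the variables $M$ and $S-M$ have the same law, and*
$$\mathbb E\big[4M(S-M)/S^2\mid S\big]\ge2/3 .$$

*Proof.* (a) At an independent exponential time of rate $\lambda$, the value of $L$ exceeds $\ell$ with probability $\mathbb Ee^{-\lambda\tau_\ell}$. So it is exponential with rate $\psi(\lambda)$, which gives the first claim. The second is Fubini's theorem.

(b) Stop the martingale $e^{z\tau_\ell-\ell\Omega(z)}$ at the bounded time $L_t$, and use $\tau_{L_t}\ge t$.

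(c) On $[0,S)$, the measure $d\tau$ is Lebesgue measure plus finitely many atoms, so its median is unique. Its mass is at most $2t$. Hence $\tau_{M-}\le t$, which gives $M\le L_t$.

Whether $\tau$ first passes $2t$ at a given position depends on the earlier jumps only through their total size. The jumps form a homogeneous Poisson process. So given $S$ and the sizes of the earlier jumps, their positions are independent and uniform on $(0,S)$. Reflecting the interval gives the symmetry of $M$.

Finally, cut $(0,S)$ at two further independent uniform points. Given $S$, the three pieces have exchangeable $d\tau$-masses. At most one piece carries more than half of the total, so each does so with probability at most $1/3$. The median lies in an outer piece only if that piece carries more than half. So it lies in the middle piece with probability at least $1/3$. That probability equals $\mathbb E[2M(S-M)/S^2\mid S]$. ∎

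**Lemma 6** (Resolvent limits).

*(a) ([18].) Let $g_j$ be $O(N)$ independent standard Gaussian vectors of dimension $m_N$, with $m_N/N\to n$. Let $\tilde s_j\ge0$ be bounded, with $\frac1N\sum_j\tilde s_j\delta_{\tilde s_j}\to\eta_0$. Then for $w>0$,*
$$\frac1{m_N}\operatorname{tr}\Big(w+\frac1{m_N}\sum_j\tilde s_jg_jg_j^\top\Big)^{-1}\to\frac1\kappa$$
*almost surely, where $\kappa>0$ solves $\kappa=w+\frac\kappa n\int\frac{\eta_0(ds)}{s+\kappa}$.*

*(b) ([9, Theorem 1], in the notation of Appendix B.) Let $Z$ be deterministic with $\|Z\|=O(\sqrt N)$, let $\varphi$ be Lipschitz, and let all dimensions be of order $N$. Then for $\lambda>0$,*
$$\Big\|\mathbb E_WG-\frac{w_N}\lambda\,(w_N+\bar K)^{-1}\Big\|\to0,$$
*where $w_N>0$ solves $\lambda/w_N=1-\frac1{d_N}\operatorname{tr}\big[\bar K(w_N+\bar K)^{-1}\big]$.*

Our normalizations differ from those of [9, 18] by scalar factors that converge. These are absorbed into $w$ and $\lambda$.
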